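# Locality of Rigid-Body Dynamics and Its Derivatives in Randomly Perturbed Modular Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based control treats forward dynamics as a dense function, since rigid joints pass a force to every link at once. This paper proves that long chains nevertheless behave locally. The setting is a fixed-base serial chain made by repeating any module of solid links with revolute or spherical joints. It moves under gravity, bounded feedforward torques, and Lipschitz joint-level feedback. It starts from any nominal state with bounded link speeds, perturbed by independent noise in the position and impulse of each joint.

Over any fixed horizon, simulating only the links within distance $d$ of a given link reproduces its motion with error $O(e^{-\sqrt d})$, except with probability $O(e^{-d^\gamma})$. The constants and $\gamma>0$ depend on the horizon and the noise level, but not on the number $N$ of links. The motion converges almost surely as $N\to\infty$. With high probability, its derivative with respect to the joint torques is negligible outside a band of width polylogarithmic in $N$. In thermal equilibrium without gravity, this band grows at most linearly in time, up to logarithms. At a single random configuration of a spatial or planar chain with bounded speeds and torques, a representation of all first-order partials of forward dynamics with accuracy $\epsilon$ is found, with high probability, in $O(N\log(N/\epsilon))$ operations.

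## I. Introduction

Trajectory optimizers spend much of their time finding how each joint of a robot responds to every other joint. Recursive methods return the partial derivatives of forward dynamics (FD) in $O(N^2)$ operations [1], [2], which matches the size of the dense result. Singh, Russell, and Wensing [1] give closed forms for the partials of inverse dynamics (ID) and then apply the inverse mass matrix one column at a time. Chain-rule methods [3] and second-order extensions [4], [5] likewise produce dense outputs. These works leave open how much of this coupling is significant, either at one instant or along a motion.

The corresponding question is well studied for lattices with short-range forces. Lieb and Robinson [6] bounded the speed of a disturbance in quantum spin systems. For classical oscillators, the motion of the infinite system was constructed in [7], [10], and propagation bounds in stationary states were proved in [8]–[10]. These arguments start from an interaction range that is fixed in advance. A rigid chain has no such range. Its constraint forces solve a global linear system, and they cross a kinematically singular stretch of any length instantly.

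Preston [11] gives the Green function of this linear system for chains of point masses. He uses it to prove convergence to an inextensible string, for smooth data and short times. That limit concerns nearly straight chains with shrinking links, and the tension in the limit is nonlocal.

**Table I.** Results that are uniform in system size, up to logarithms.

| Work | System | Initial state | Conclusion |
|---|---|---|---|
| [7], [10] | Short-range forces | Controlled local energy | Infinite-system motion |
| [8]–[10] | Short-range forces | Stationary | Propagation bound |
| [11] | Point-mass chain | Smooth curve | Short-time continuum limit |
| This paper | Modular rigid chain | Bounded speeds, plus noise | Locality on any fixed horizon, limit $N\to\infty$ |
| This paper | Modular rigid chain | Thermal equilibrium | Nearly linear propagation bound |

The main result of this paper is Theorem 3, which shows that the nonlinear motion of a randomly perturbed modular chain is local over every fixed horizon. No rank condition is imposed on the module, and no equilibrium is assumed. The central step is to show that the dynamics are unlikely to create a long singular stretch. To our knowledge, this is the first such theorem for rigid multibody chains. It builds on a deterministic propagation bound (Theorem 2). The same tools give a decay law for the partials of FD at random configurations (Theorem 1) and a long-time bound in equilibrium (Theorem 4).

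Several ideas are borrowed. Lemma 2 adapts the energy proof of Saint-Venant's principle [12]. Local energy estimates and comparison with finite subsystems come from the theory of infinite systems [7], [10], [13]. The determinant identity in Appendix D is essentially Fixman's [14]. The column grouping in Sec. IV-C is from [15], and the noise model follows smoothed analysis [16].

## II. Derivatives of Rigid-Body Dynamics

**Rigid-Body Dynamics:** The equation of motion is $\tau=M(q)\ddot q+C(q,\dot q)\dot q+g(q)$. Spatial vectors [17] are expressed in the ground frame. Body $k$ has velocity $v_k=v_{k-1}+S_k\dot q_k$, inertia $I_k$, and acceleration $\mathbf a_k$, with gravity included through $\mathbf a_0=-\mathbf a_g$. The force transmitted across joint $k$ is $f_k^C$. Derivatives with respect to the configuration of a spherical joint are Lie derivatives, as in [1].

**Derivatives of Inverse and Forward Dynamics:** With $(f\bar\times^*)v=v\times^*f$, define

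$$\dot\Psi_j=v_{j-1}\times S_j,\qquad \ddot\Psi_j=\mathbf a_{j-1}\times S_j+v_{j-1}\times\dot\Psi_j,\qquad \dot S_j=v_j\times S_j,$$

$$2B_k=(v_k\times^*)I_k-I_k(v_k\times)+(I_kv_k)\bar\times^* .$$

Let $I_l^C=\sum_{k\ge l}I_k$ and $B_l^C=\sum_{k\ge l}B_k$. For a serial chain and $l=\max(i,j)$, the result of [1, Sec. IV] is

$$\begin{aligned}
\partial\tau_i/\partial q_j&=S_i^\top\big[2B_l^C\dot\Psi_j+I_l^C\ddot\Psi_j+\mathbf 1_{i<j}\,f_j^C\bar\times^*S_j\big],\\
\partial\tau_i/\partial\dot q_j&=S_i^\top\big[2B_l^CS_j+I_l^C(\dot\Psi_j+\dot S_j)\big].
\end{aligned}\tag{1}$$

The corresponding partials of FD are $-M^{-1}$ times these matrices, and $\partial\ddot q/\partial\tau=M^{-1}$.

## III. Modular Chains

**Connectivity:** A *module* is a finite sequence of links, each attached to its predecessor by a revolute or spherical joint. The joint axes and offsets are arbitrary. Each link is a bounded solid, meaning that its mass does not lie in a plane.

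A *modular chain* consists of $N$ consecutive links from the infinite repetition of a module. They are numbered $1,\dots,N$. Body $0$ is clamped and the tip is free. The frame of body $k$ has its origin at joint $k$.

**Inputs:** The torques have the form $\tau_k(t,q_k,\dot q_k)$. They and their first derivatives in $(q_k,\dot q_k)$ are continuous, and for some $A\ge1$,

$$|\tau_k(t,q_k,0)|,\quad|\partial\tau_k/\partial q_k|,\quad|\partial\tau_k/\partial\dot q_k|,\quad|\mathbf a_g|\ \le A .$$

This covers bounded feedforward torques, joint springs, damping, and smooth joint-level PD control. Positive constants $C,c$ may change from line to line. They depend on the module, on $A$, and on a threshold $\kappa$ introduced below, but never on $N$.

**Notation:** The norm of a spatial vector $u$ in the frame of body $k$ is $|u|_k$. It satisfies $|u|_k\le C(1+|j-k|)|u|_j$.

A *field* $w=(w_k)$ assigns to each body an affine $\mathbb R^3$-valued function of its material points. Fields have the inner product $\langle w,w'\rangle=\sum_k\int w_k\cdot w_k'\,dm$. The placement $x_k(\xi)=R_k\xi+o_k$ is a field, and $|\dot x|^2/2$ is the kinetic energy. We call $|\dot x_k|$ the *speed* of link $k$. Since the links are solid, $|\dot R_k-\dot R_k'|\le C|\dot x_k-\dot x_k'|$ for any two motions.

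A motion vector $u$ induces a velocity field $[u]_k$ on body $k$, with norm comparable to $|u|_k$. A spatial force or impulse $f$ on body $k$ is identified with the field $[I_k^{-1}f]_k$.

**Dynamics:** Let $J$ map $\dot q$ to $\dot x$, so that $M=J^*J$. Let $P=JM^{-1}J^*$ be the orthogonal projector onto its range. Let $D^*\tau$ be the field of the equal and opposite couples that the joint torques exert. Then $D$ is bounded, $(Dw)_k$ depends only on $w_{k-1}$ and $w_k$, and $DJ$ is the identity. Hence

$$M^{-1}J^*=DP,\qquad M^{-1}=DPD^*,\qquad P(\ddot x-F)=0,\tag{2}$$

where $F$ is the sum of gravity and $D^*\tau$. The last equation is d'Alembert's principle.

## IV. Locality Estimates

This section gives the estimates at one instant and the deterministic propagation bound. Full derivations are in the appendices, and a reader interested only in the main result may go directly to Sec. V.

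### A. Building Blocks

The three lemmas below are proved in Appendix A. The first explains why the module needs no rank condition.

**Lemma 1.** *The repetition of a module can be divided into identical blocks of $L$ joints, for which there is a subspace $V$ of motion vectors with these properties. It is fixed in the frame of every body, contains the columns of every $S_k$, and satisfies $V\times V\subset V$. The joints of a block span $V$ at almost every configuration of that block.*

The block with joints $a+1,\dots,a+L$ has bodies $a,\dots,a+L$. It is *$\kappa$-good*, or simply *good*, if the $(\dim V)$-th singular value of $[S_{a+1}\cdots S_{a+L}]$ in frame $a$ is at least $\kappa$. This singular value is a Lipschitz function of the block's own joint variables. The normalized Haar measure $\beta(\kappa)$ of the configurations that are not good tends to zero with $\kappa$.

A block belongs to an interval of bodies when all its bodies do. Let $\nu(i,j)$ count the good blocks strictly between bodies $i$ and $j$. For a set in place of $j$, take the minimum over that set.

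For an interval $\Omega=[a,b]$, the boundary $\partial\Omega$ contains $a$ if $a>1$, and $b$ if $b<N$. A field is *admissible on $\Omega$* if $w_k=[u_k]_k$ with $u_k\in V$ and $u_k-u_{k-1}\in\operatorname{range}S_k$ for $a<k\le b$. If $a=1$, we also require $u_1\in\operatorname{range}S_1$. Let $\Pi_\Omega$ be the orthogonal projector onto the admissible fields that vanish on $\partial\Omega$. In particular, $\Pi_{[1,N]}=P$.

**Lemma 2.** *There is $\rho\in(0,1)$, depending only on the module and $\kappa$, such that every $w$ admissible on $\Omega$ with $\Pi_\Omega w=0$ satisfies*

$$|w_i|\le C\rho^{\nu(i,\partial\Omega)}|w| .\tag{3}$$

*Consequently, every field $f$ satisfies*

$$|(Pf)_i|\le C\sum_k\rho^{\nu(i,k)}|f_k| .\tag{4}$$

Let $r^j(u)$ be the field equal to $[u]_k$ for $k\ge j$ and zero otherwise. Let $g_j$ count the bodies from $j$ through the last body of the first good block lying strictly after $j$. If there is no such block, count through $N$. Define

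$$\sigma_k=1+|\tau_k|+|\tau_{k+1}|+|\dot x_{k-1}|^2+|\dot x_k|^2,\qquad Z_i=\sum_kg_k^2\rho^{\nu(i,k)}\sigma_k ,$$

with $\dot x_0=0$ and $\tau_{N+1}=0$.

**Lemma 3.** *At every state, for all torque values and all $u\in V$,*

$$|((1-P)r^j(u))_i|\le Cg_j^2\rho^{\nu(i,j)}|u|_j,\tag{5}$$

$$|\ddot x_i|\le CZ_i,\qquad |u^\top f_j^C|\le Cg_j^2Z_j|u|_j .\tag{6}$$

### B. First-Order Partial Derivatives of FD

Changing $\dot q_j$ changes the angular velocity of every later body. The partials in joint coordinates therefore have a nonlocal part, which can be written explicitly. Let

$$\Gamma_i=\sum_k(M^{-1})_{ik}\,2S_k^\top B_k^C .$$

Evaluating $B_k$ at the center of mass shows that it annihilates pure translations. The stacked matrix $\Gamma$ therefore has at most three nonzero columns.

**Theorem 1.** *Let the joint configurations of a modular chain be independent, with densities at most $A$ relative to normalized Haar measure. Assume $\mathbf a_g\times V\subset V$. There are functions $W_{ij}(q)$ with*

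$$\mathbb E\,W_{ij}\le Ce^{-c|i-j|}$$

*such that, for all $U\ge1$ and all $\dot q,\tau$ with link speeds at most $U$ and $|\tau_k|\le U^2$,*

$$\Big|\frac{\partial\ddot q_i}{\partial\tau_j}\Big|\le W_{ij},\qquad
\Big|\frac{\partial\ddot q_i}{\partial\dot q_j}+\mathbf 1_{j\le i}\Gamma_iS_j\Big|\le UW_{ij},\qquad
\Big|\frac{\partial\ddot q_i}{\partial q_j}+\mathbf 1_{j\le i}\Gamma_i\dot\Psi_j\Big|\le U^2W_{ij}.$$

The proof is in Appendix B. The condition on gravity holds when $\mathbf a_g=0$, when $\dim V=6$, and when $V$ consists of all planar motions. It is used only for this theorem and the algorithm below.

The decay can fail at special configurations. Take a planar chain with unit link lengths and masses, centers of mass at the midpoints, and central moments of inertia $1/4$. It is dynamically equivalent to a chain with a unit point mass at each moving hinge. For $3\le i\le j-3$ and $j<N$, set $q_i=q_j=\pi/2$ and all other angles to zero.

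A unit torque at joint $i$ exerts a unit axial force on the straight segment between the two bends. This segment has mass $j-i+1$, and its far end moves perpendicular to link $j$. Hence

$$|(M^{-1})_{ji}|=1/(j-i+1).$$

### C. Algorithm for First-Order Partials of FD

Fix $\epsilon,\delta\in(0,1)$ and let $b=\lceil C\log(2NU/(\epsilon\delta))\rceil$. Under the hypotheses of Theorem 1, Markov's inequality gives $U^2\sum_{|i-j|>b}W_{ij}\le\epsilon$ with probability at least $1-\delta$. On that event, proceed as follows.

1. Compute $S_j,\dot\Psi_j,B_j^C$. Obtain $\Gamma$ from three $O(N)$ products with $M^{-1}$, as in [1].
2. For each residue of $j$ modulo $2b+1$ and each joint direction, compute the sum of the corresponding columns of each Jacobian. This is one directional derivative of the articulated-body algorithm and costs $O(N)$.
3. Remove the known $\Gamma$ terms with a running sum. Row $i$ now contains at most one entry with $|i-j|\le b$, and the others total at most $\epsilon$. Store the row's value as that entry.

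The cost is $O(Nb)$ arithmetic operations. Any entry of the three Jacobians is then available in constant time, with error at most $\epsilon$.

### D. Propagation of a Disturbance

A *local motion on $\Omega$* is a $C^2$ motion of the bodies of $\Omega$ that respects their joints, has admissible velocity, and satisfies $\Pi_\Omega(\ddot x-F)=0$. Any motion of the chain restricts to one, even if additional forces act outside $\Omega$. A local motion is *$\ell$-regular* if, at every time, every interval of $\ell$ bodies in $\Omega$ contains a good block.

**Theorem 2.** *Let $x,y$ be local motions on $\Omega$, with orientations $R_k,R_k'$ and link speeds at most $U\ge1$. They have the same torque laws, except that $y$ receives additional torques $\delta\tau_k(t)$. Suppose $x$ is $\ell$-regular. Put*

$$e_i=|R_i-R_i'|+|\dot x_i-\dot y_i|/U,\qquad \Delta_j=e_j(0)+\sup_t|\delta\tau_j|+\mathbf 1_{j\in\partial\Omega}.$$

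*Then, with $K=C\ell^\alpha$ for an absolute integer $\alpha\ge1$,*

$$e_i(t)\le Ke^{KUt}\max_{j\in\Omega}e^{-|i-j|/K}\Delta_j .\tag{7}$$

The proof is in Appendix C. Only one motion must be regular, and the forces outside $\Omega$ need no bound. While the speed limit holds, a disturbance travels at most $K^2U$ links per unit time, up to an exponential tail.

## V. Results

Theorem 2 assumes regularity at all times. This section shows that the motion has that property with high probability.

### A. Motion from a Perturbed Nominal State

The chain is launched from rest by two impulses. Body $k$ receives a deterministic spatial impulse $\eta_k$, specified in its own frame, with $|\eta_k|\le A$. Joint $k$ receives a random impulse $\zeta_k$ with $|\zeta_k|\le A$. If $H$ is the total impulse field, then $\dot x(0)=PH$.

The pairs $(q_k(0),\zeta_k)$ are independent, with densities at most $A$ relative to Haar measure times Lebesgue measure. Without noise, taking $\eta_k$ to be the nominal body momenta reproduces any nominal state with bounded link speeds. The noise may have any fixed positive size, and smaller noise only increases $A$.

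The *isolated subchain* on $[a,b]$ is obtained by clamping body $a-1$ at its initial pose and deleting the bodies after $b$. It uses the same $q_k(0),\eta_k,\zeta_k$ and torque laws for $a\le k\le b$.

**Theorem 3.** *Fix a module, $A$, and a horizon $T$. There are $\kappa,\gamma,C>0$, depending only on these, such that the following hold for the inputs of Sec. III and the initial state just described.*

*(a) For all $N,\ell\ge1$, the motion on $[0,T]$ is $\ell$-regular with link speeds at most $\ell$, except with probability $CNe^{-\ell^\gamma}$.*

*(b) For every link $i$ and every $d\ge1$, let $y$ be the motion of the isolated subchain on $[i-d,i+d]\cap[1,N]$. Except with probability $Ce^{-d^\gamma}$,*

$$\sup_{t\le T}\big(|x_i-y_i|+|\dot x_i-\dot y_i|\big)\le Ce^{-\sqrt d}.$$

*(c) If the data are given for all $k\ge1$, then almost surely the pose and velocity of each link converge uniformly on $[0,T]$ as $N\to\infty$.*

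*(d) For $\delta\in(0,1)$, put $K=(C\log(2N/\delta))^C$. With probability at least $1-\delta$, for all $i,j$ and $t\le T$, the linearized response to a continuous torque variation at joint $j$ satisfies*

$$|\delta q_i(t)|+|\delta\dot q_i(t)|\le e^{K-|i-j|/K}\sup|\delta\tau_j| .$$

The proof, in Appendix D, has three ingredients. A phase-volume argument shows that an isolated subchain keeps most of its blocks good. A local energy estimate shows that the full chain stays regular for a short time that does not depend on the length scale. Theorem 2 then transfers the first fact from subchains to the full chain at a larger scale. The constants are restored at each step, so finitely many steps reach $T$.

### B. Long Horizons in Thermal Equilibrium

**Theorem 4.** *Let gravity vanish and let $\tau_k=-\nabla\phi_k(q_k)$ satisfy the input bounds. Draw the initial state from the Gibbs density proportional to $\exp(-\frac12p^\top M^{-1}p-\sum_k\phi_k)$, where $p=M\dot q$. For all $T>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the linearized response satisfies*

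$$|\delta q_i(t)|+|\delta\dot q_i(t)|\le Ke^{Kt-|i-j|/K}\sup|\delta\tau_j|$$

*for all $i,j$ and $t\le T$. Here $K=C\log^{\alpha+1}(2N(1+T)/\delta)$, and $C$ depends only on the module and $A$.*

The proof is in Appendix E. Logarithmic factors also occur in the bounds for unconstrained anharmonic lattices [9], [10].

## VI. Conclusions

In a randomly perturbed modular chain with bounded joint-level inputs, each link's motion over a fixed horizon is governed by a neighborhood whose size does not grow with the chain. The torque sensitivities are nearly banded, and the infinite chain has a limiting motion.

The results are asymptotic. The constants have not been optimized, $\gamma$ may be very small for long horizons, and no runtime gain is claimed for present-day robots. Branching, contact, and feedback that couples distant joints are not covered.

## Appendix

### A. Building Blocks: Derivations

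**Proof of Lemma 1.** Let $r_s$ be the maximal rank of the joint axes of $s$ consecutive modules. By analyticity, it is attained almost everywhere. Since $1\le r_s\le r_{s+1}\le6$, we have $r_s=r_{s+1}$ for some $s\le6$. Take a block to be $s$ modules.

Consider almost any configuration of the two-sided infinite repetition. Two runs of $s$ modules, shifted by one module, each span the same space as their union. All runs therefore span one space $V$, which contains every axis.

In frame $k$, this space is spanned both by a run before $k$ and by a run after $k$. The two descriptions depend on disjoint sets of joint variables. By Fubini's theorem, $V$ is almost everywhere constant in frame $k$. By continuity, these constant subspaces are mapped to each other by the joint transforms at every configuration.

Motion of joint $k$ thus preserves $V$, and differentiation gives $S_k\times V\subset V$. The axes generically span $V$, so $V\times V\subset V$. ∎

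**Proof of Lemma 2.** A good block can produce any relative velocity $u\in V$ between its end bodies, with joint rates at most $C$ times the local norm of $u$. An admissible field can therefore be brought to zero across a good block, in either direction. The new values are bounded by $C$ times the value at the retained end body.

If $\partial\Omega$ is empty, then $w=0$. Otherwise put $s_*=\nu(i,\partial\Omega)$. On each side of $i$ that has a boundary, number the good blocks outward. For $s\le s_*$, let $\Omega_s$ be the interval around $i$ that stops just before the $s$-th good block on those sides. On a side without boundary, it extends to the end of $\Omega$. Put $\Omega_{s_*+1}=\Omega$ and $\mathcal E_s=\sum_{k\in\Omega_s}|w_k|^2$.

Bring $w$ to zero across the $s$-th blocks to obtain $\tilde w$. This field equals $w$ on $\Omega_s$ and vanishes on $\partial\Omega$. Its remaining part lies in $\Omega_{s+1}\setminus\Omega_s$, as do the retained end bodies. Hence

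$$0=\langle w,\tilde w\rangle\ge\mathcal E_s-C(\mathcal E_{s+1}-\mathcal E_s).$$

Thus $\mathcal E_s\le\rho^2\mathcal E_{s+1}$ with $\rho^2=C/(1+C)$, and iteration gives (3).

For (4), it suffices to take $f$ supported on one body $k\ne i$. Apply (3) to $Pf$ on whichever of $[1,k-1]$ and $[k+1,N]$ contains $i$, and use $|Pf|\le|f|$. ∎

**Proof of Lemma 3.** Take an admissible field that is zero up to the first good block after $j$, and equals $[u]_k$ from the last body of that block onward. If there is no such block, take zero. Let $z$ be $r^j(u)$ minus this field.

Then $z$ is supported on the $g_j$ bodies starting at $j$, and $|z_k|\le Cg_j|u|_j$. On these bodies, $\nu(i,k)\ge\nu(i,j)-2$ for every $i$. Since $(1-P)r^j(u)=(1-P)z$, (4) gives (5).

The acceleration recursion can be written as

$$\ddot x=J\ddot q+\sum_lr^l(c_l)+\psi,\qquad c_l=v_l\times S_l\dot q_l\in V,$$

where $\psi_k=\omega_k\times\dot x_k$ and $\omega_k$ is the angular velocity. Both $|c_k|_k$ and $|\psi_k|$ are at most $C\sigma_k$. By (2),

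$$\ddot x=PF+(1-P)\Big(\psi+\sum_lr^l(c_l)\Big).$$

Equations (4) and (5) now give $|\ddot x_i|\le CZ_i$.

Finally, $Dr^j(u)$ vanishes except at joint $j$. The force balance for bodies $j,\dots,N$, together with (2), gives

$$u^\top f_j^C=\langle\ddot x-F,z\rangle+\tau_j^\top(Dr^j(u))_j .$$

On the support of $z$, we have $|\ddot x_k-F_k|\le CZ_k\le CZ_j$. This proves (6). ∎

### B. Partial Derivatives of FD: Proof of Theorem 1

Choose $\kappa$ so that $A^L\beta(\kappa)\le1/2$. The blocks are then independently good with probability at least $1/2$. Thus $g_j$ has an exponential tail and $\mathbb E\rho^{\nu(i,j)}\le Ce^{-c|i-j|}$. By the Hölder and Minkowski inequalities, every moment of

$$\bar Z_j=\sum_kg_k^2\rho^{\nu(j,k)}$$

is bounded uniformly in $j$ and $N$. The hypotheses give $Z_j\le CU^2\bar Z_j$.

By (1), $\partial\tau/\partial q_j$ is the generalized force of three families of body forces. By (2), the corresponding partial of FD is $-DP$ applied to their fields.

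*The forces $2B_k\dot\Psi_j$ on bodies $k\ge j$.* They depend only on the angular part of $\dot\Psi_j$, so each has size at most $CU^2$. Extending the family to all bodies would contribute exactly $-\Gamma_i\dot\Psi_j$. Let $\mathcal F_{ij}=\{k<j\}$ if $j\le i$, and $\mathcal F_{ij}=\{k\ge j\}$ otherwise. By (4), the contribution differs from $-\mathbf 1_{j\le i}\Gamma_i\dot\Psi_j$ by at most $CU^2\sum_{k\in\mathcal F_{ij}}\rho^{\nu(i,k)}$.

*The forces $I_k\ddot\Psi_j$ on bodies $k\ge j$.* Their field is $r^j(\ddot\Psi_j)$. The columns of $\ddot\Psi_j$ lie in $V$ by Lemma 1 and the condition on gravity. By (6), $|\ddot\Psi_j|_j\le CU^2\bar Z_j$. Write $DP=D-D(1-P)$. The first term contributes only at $i=j$, so (5) bounds the total by $CU^2g_j^2\bar Z_j\rho^{\nu(i,j)}$.

*The force $f_j^C\bar\times^*S_j$ on body $j-1$.* Only its action on $V$ affects the generalized force. For a column $s$ of $S_j$, that action is $u\mapsto-(s\times u)^\top f_j^C$, with $s\times u\in V$. Equations (6) and (4) give the same bound as for the second family.

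The partials in $\dot q_j$ involve only the first two families, with $S_j$ and $\dot\Psi_j+\dot S_j$ in place of $\dot\Psi_j$ and $\ddot\Psi_j$. Their bounds have $U$ in place of $U^2$. The partials in $\tau_j$ follow directly from (2) and (4). We may therefore take

$$W_{ij}=C\sum_{k\in\mathcal F_{ij}}\rho^{\nu(i,k)}+Cg_j^2\bar Z_j\rho^{\nu(i,j)}.$$

The Cauchy–Schwarz inequality and the moment bounds give the stated expectation. ∎

### C. Propagation: Proof of Theorem 2

In this proof, $K$ denotes $C$ times an absolute power of $\ell$, and may increase from line to line. Put $m=C_1\ell^2$, with the integer $C_1$ chosen below. Let $\bar e_i$ and $\bar\Delta_i$ be the maxima of $e_k$ and $\Delta_k$ over $\mathcal N=[i-m,i+m]\cap\Omega=[a,b]$. We first prove

$$e_i(t)\le\tfrac14\bar e_i(t)+K\bar\Delta_i+KU\int_0^t(\bar e_i+\bar\Delta_i)\,ds .\tag{8}$$

**Trivial cases.** Always $e_i\le C$. If $\mathcal N$ meets $\partial\Omega$, then $\bar\Delta_i\ge1$ and (8) holds. Put $\chi=\max_{k\in\mathcal N}|R_k-R_k'|$. Then

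$$\sup_{s\le t}\chi(s)\le\bar\Delta_i+CU\int_0^t\bar e_i\,ds.\tag{9}$$

So (8) also holds if $\chi$ exceeds a small constant $c_0$ at any time up to $t$. Assume from now on that neither case occurs.

**Smoothness of the projector.** The operator $\Pi_{\mathcal N}$ depends only on $(R_a,q_{a+1},\dots,q_b)$, or on $(q_1,\dots,q_b)$ if $a=1$. Let $\tilde J$ map the rates of these joints to fields on $\mathcal N$, with body $a$ at rest if $a>1$. Put $\tilde M=\tilde J^*\tilde J$. Let $G$ map the same rates to the velocity of body $b$, in its coordinates for $V$. Then

$$\Pi_{\mathcal N}=\tilde J\big[\tilde M^{-1}-\tilde M^{-1}G^\top(G\tilde M^{-1}G^\top)^{-1}G\tilde M^{-1}\big]\tilde J^*,$$

where the second term is omitted if $b=N$.

The entries of $\tilde J$ and $G$, and their first two Lie derivatives, are $O(m)$. Also $\tilde M\succeq c$, since neighboring body velocities determine each joint rate. If $\mathcal N$ contains a $\kappa/2$-good block, then $GG^\top\succeq c/m^2$. In that case, or if $b=N$, the first two derivatives of $\Pi_{\mathcal N}$ are at most $K$.

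If $b<N$, regularity gives $x$ a good block in $\mathcal N$ at each time. Join each variable of $x$ to that of $y$ by a shortest path, which has length at most $C\chi$. For small $c_0$, the block stays $\kappa/2$-good along these paths. The joint rates and the angular velocity of body $a$ are at most $CU$, and they differ between the motions by at most $CU\bar e_i$. The projectors $\Pi,\Pi'$ of the two motions therefore satisfy

$$|\Pi-\Pi'|\le K\chi,\qquad|\dot\Pi|+|\dot\Pi'|\le KU,\qquad|\dot\Pi-\dot\Pi'|\le KU\bar e_i .$$

**Local momenta.** Put $\pi=\Pi\dot x$ and $\pi'=\Pi'\dot y$. Fields in the range of $\Pi_{\mathcal N}$ extend by zero to fields in the range of $\Pi_\Omega$. Hence

$$\dot\pi=\dot\Pi\dot x+\Pi F,$$

and likewise for $\pi'$. No constraint force appears, and $\Pi$ discards the forces on $\partial\mathcal N$. The Lipschitz bounds on the torques give

$$|\pi-\pi'|(t)\le KU\bar\Delta_i+KU^2\int_0^t(\bar e_i+\bar\Delta_i)\,ds.\tag{10}$$

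**Recovery of the velocity.** At the configuration of $x$, let $\hat w$ be the admissible field with the joint rates of $y$. If $a>1$, also give it the body-frame velocity that $y$ has at body $a$. Then $|\hat w-\dot y|\le KU\chi$ on $\mathcal N$. The admissible field $w=\dot x-\hat w$ satisfies

$$|\Pi w|\le|\pi-\pi'|+KU\chi,\qquad|w|\le\sqrt{2m+1}\,U\bar e_i+KU\chi .$$

Applying (3) to $w-\Pi w$ gives

$$|\dot x_i-\dot y_i|\le|\pi-\pi'|+KU\chi+C\rho^{\lfloor(m-1)/\ell\rfloor}\sqrt{2m+1}\,U\bar e_i .$$

Choose $C_1$ so that the coefficient of $U\bar e_i$ is at most $1/4$ for all $\ell\ge1$. Together with (9) and (10), this proves (8).

**Conclusion.** Fix $i$ and put

$$\Phi(t)=\max_k2^{-|k-i|/m}e_k(t),\qquad\Phi_0=\max_k2^{-|k-i|/m}\Delta_k.$$

The weights change by at most a factor of two over distance $m$. Thus (8) yields

$$\Phi\le\tfrac12\Phi+2K\Phi_0+2KU\int_0^t(\Phi+\Phi_0)\,ds .$$

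Gronwall's inequality proves (7). ∎

### D. Persistence of Regularity: Proof of Theorem 3

Constants in Lemmas 4–6 and the rest of this proof may also depend on $T$. Put $\theta=1/(400L)$.

**A determinant identity.** In each body frame, complete the orthonormal columns of $S_k$ to an orthonormal basis of $V$, and free the joint to move in all these directions. The map from the freed joint rates to body velocities is block triangular with orthogonal diagonal blocks. The resulting mass matrix $\bar M$ thus has determinant $\prod_k\det(I_k|_V)$.

The matrix $M$ is a principal block of $\bar M$. If $\Lambda$ is the complementary block of $\bar M^{-1}$, the Schur complement formula gives

$$\det M=\det\Lambda\ \prod_k\det(I_k|_V).\tag{11}$$

Explicitly, $\Lambda$ is the quadratic form

$$\sum_k(f_k-f_{k+1})^\top(I_k|_V)^{-1}(f_k-f_{k+1})\tag{12}$$

on $f_k\in V^*$ with $S_k^\top f_k=0$ and $f_{N+1}=0$, where $f_k$ is parametrized in frame $k$. Its norm is at most $C$, so $\det M\le C^N$.

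**Lemma 4.** *There are $E_0\ge1$ and $\kappa>0$ such that, for every $n\ge1$, any isolated subchain with at most $3n$ bodies has $|\dot y|^2\le E_0n$ on $[0,T]$. At any fixed $t\le T$, the probability that more than $\theta n$ of its blocks fail to be $3\kappa$-good is at most $e^{-n}$.*

*Proof.* The constants in this proof do not depend on $\kappa$. Condition on the pose of the clamped body, which is independent of the subchain's data. Initially $|\dot y|^2\le Cn$, and

$$\tfrac{d}{dt}|\dot y|^2=2\langle F,\dot y\rangle\le C(n+|\dot y|^2).$$

This gives the energy bound.

The initial momentum $p=M\dot q$ is $\zeta$ plus a function of $q$. Hence $(q,p)$ initially has density at most $A^{3n}$. The flow without joint torques preserves Haar measure times Lebesgue measure, by Liouville's theorem. The torques add the divergence $\operatorname{tr}((\partial\tau/\partial\dot q)M^{-1})$, which is $O(n)$ by (2). The density at time $t$ is therefore at most $C^n$.

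For each $q$, the momenta lie in the ellipsoid $p^\top M^{-1}p\le E_0n$. Its volume is $\sqrt{\det M}$ times that of a ball of radius $\sqrt{E_0n}$ in dimension at most $9n$. Comparison with the integral of $e^{-|p|^2}$ bounds the ball's volume by $C^n$, and (11) does the same for the determinant.

The probability in question is thus at most $C^n2^{3n}\beta(3\kappa)^{\theta n}$. This is at most $e^{-n}$ when $\kappa$ is small. ∎

Fix this $\kappa$. Given $E\ge1$, call a state *$n$-tame* if every interval of at most $n$ bodies has $\sum|\dot x_k|^2\le En$ and contains at most $\theta n$ blocks that are not $2\kappa$-good.

**Lemma 5.** *For each $E$ there is $h>0$, independent of $n$ and $N$, such that the following holds for all sufficiently large $n$. If the state at $t_0$ is $n$-tame, the motion on $[t_0,t_0+h]$ is $n$-regular with link speeds at most $n$.*

*Proof.* Constants here may depend on $E$. Let $t_1\le t_0+h$ be maximal such that every interval of at most $n$ bodies has $\sum|\dot x_k|^2\le4En$ throughout $[t_0,t_1]$. On this time interval, the speeds are at most $2\sqrt{En}\le n$.

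*Most blocks stay good.* Call a block *lasting* if it is good throughout $[t_0,t_1]$. A block that starts $2\kappa$-good and is not lasting must change its configuration by at least $c$. By Cauchy–Schwarz, the time integral of $\sum|\dot x_k|^2$ over its bodies is then at least $c/h$.

An interval of at most $n$ bodies therefore contains at most $Ch^2n$ such blocks. For small $h$, it contains at most $2\theta n$ non-lasting blocks in total. Since $n$ bodies contain at least $n/L-3$ blocks, the motion is $n$-regular up to $t_1$. It remains to show that $t_1=t_0+h$.

*Many bodies have good surroundings at every scale.* Mark the first body of every non-lasting block. Any $n$ consecutive bodies contain at most $2\theta n+1\le3\theta n$ marks. Call $j$ *quiet* if $[j-s,j+s]$ contains at most $s/(2L)$ marks for every $s\ge1$. For $s\ge n$ this is automatic, since there are at most $12\theta s$ marks.

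Let $Y$ be an interval of $n$ bodies. Each non-quiet body of $Y$ is the center of an interval of radius less than $n$ in which the marks have density above $1/(6L)$. Choosing these intervals greedily by length gives a disjoint family whose triples cover all such bodies. The family contains at most $9\theta n$ marks. The number of non-quiet bodies in $Y$ is therefore at most $3\cdot6L\cdot9\theta n<n/2$.

*Some joint transmits little energy.* For quiet $j$, counting the lasting blocks gives

$$\nu(j,k)\ge|j-k|/(2L)-3.$$

Every block strictly between $k$ and $k+g_k-1$ is non-lasting. Hence $(g_k-1)/L-3\le(|j-k|+g_k)/(2L)$, and $g_k\le|j-k|+C$. Throughout $[t_0,t_1]$, it follows that

$$g_j\le C,\qquad Z_j\le C\sum_ke^{-c|j-k|}\sigma_k .$$

The $\sigma_k$ sum to at most $Cn$ on any $n$ consecutive bodies. So the sum of $Z_j$ over the quiet bodies of $Y$ is at most $Cn$, and some quiet $j\in Y$ has $\int_{t_0}^{t_1}Z_j\,dt\le Ch$. By (6) and the speed bound,

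$$\int_{t_0}^{t_1}\big(|v_{j-1}^\top f_j^C|+|v_j^\top f_j^C|\big)\,dt\le Ch\sqrt n .$$

*Energy balance.* Take any interval $Y_0$ of at most $n$ bodies. Choose such a joint among the $n$ bodies on each side of it. If a side has fewer than $n$ bodies, use the end of the chain instead.

The bodies between these cuts start with $\sum|\dot x_k|^2\le3En$. Gravity and the joint torques add at most $Chn$, and the cuts add at most $Ch\sqrt n$. For small $h$, the sum on $Y_0$ is at most $3.5En$ at time $t_1$. Continuity and maximality then force $t_1=t_0+h$. ∎

**Lemma 6.** *Let $\ell$ be sufficiently large and $n\ge\ell^{9\alpha}$. Suppose $x$ is $\ell$-regular with link speeds at most $\ell$ on $[0,t_1]$, where $t_1\le T$. Let $y$ be the motion of the isolated subchain on an interval $\Omega$ of at most $3n$ bodies. Then every $i\in\Omega$ at distance at least $n$ from $\partial\Omega$ satisfies*

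$$|R_i-R_i'|+|\dot x_i-\dot y_i|\le e^{-\sqrt n}\quad\text{on }[0,t_1].$$

*Proof.* Both are local motions on $\Omega$ with speeds at most $U=\sqrt{E_0n}$. They start in the same configuration, and their impulse fields agree off $\partial\Omega$. Thus $w=\dot x(0)-\dot y(0)$ is admissible and $\Pi_\Omega w=0$. After enlarging the constant in $K=C\ell^\alpha$, (3) gives

$$\Delta_j\le C\sqrt n\,e^{-\operatorname{dist}(j,\partial\Omega)/K}.$$

Theorem 2 bounds the required difference by $CnK\exp(KUT-n/K)$. For large $\ell$ we have $K\le n^{1/8}$, so $KUT=O(n^{5/8})$ and $n/K\ge n^{7/8}$. ∎

**Proof of (a).** Let $n$ be large. The *$n$-enlargement* of an interval adds $n$ bodies on each side, stopping at the ends of the chain.

We first choose $E$. Suppose that at time zero every interval of at most $n$ bodies has at most $\theta n$ blocks that are not $3\kappa$-good. Then any $n$ consecutive bodies contain at least $n/(2L)$ good blocks.

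Given an interval $Y$ of at most $n$ bodies, split $H$ into its parts inside and outside the $n$-enlargement. The projection of the first part has squared norm at most $Cn$. By (4), the projection of the second is at most $Cn\rho^{n/(2L)}\le C$ on each body of $Y$. The initial state is therefore $n$-tame for a constant $E$, which we take to be at least $4E_0$.

Take $h$ from Lemma 5, and put $s_*=\lceil T/h\rceil$, $n_0=n$, and $n_{s+1}=n_s^{9\alpha}$. For each $s<s_*$ and each interval of $\min(n_s,N)$ bodies, consider the isolated subchain on its $n_s$-enlargement. Require that at time $sh$ it has at most $\theta n_s$ blocks that are not $3\kappa$-good. By Lemma 4, all these requirements hold except with probability $s_*Ne^{-n}$.

On this event, we show by induction that the state at time $sh$ is $n_s$-tame for every $s<s_*$. The case $s=0$ was just proved.

Suppose the claim holds through $s$, with $s+1<s_*$. Lemma 5 makes the motion $n_s$-regular, with speeds at most $n_s$, on all of $[0,(s+1)h]$. Apply Lemma 6 with $\ell=n_s$ and $n=n_{s+1}$. On each interval of $\min(n_{s+1},N)$ bodies, the full motion is within $e^{-\sqrt{n_{s+1}}}$ of the corresponding subchain.

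The subchain's $3\kappa$-good blocks in that interval are therefore $2\kappa$-good for the full chain. Also $\sum|\dot x_k|^2\le(2E_0+2)n_{s+1}\le En_{s+1}$ there. This proves the claim for $s+1$, with the same $E$, $\kappa$, and $\theta$.

Lemma 5 now gives regularity and speed bounds at scale $n_{s_*}$ on $[0,T]$. Taking $\gamma=(9\alpha)^{-s_*}$ and $n=\lfloor\ell^\gamma\rfloor$ proves (a). Bounded values of $\ell$ are covered by increasing $C$.

**Proof of (b).** Put $\Omega_s=[i-2^sd,i+2^sd]\cap[1,N]$. Conditional on its base pose, the isolated subchain on $\Omega_{s+1}$ satisfies the hypotheses of (a). Apply (a) to it with $\ell=\lfloor(2^sd)^{1/(9\alpha)}\rfloor$. Lemma 6 then compares it with the subchain on $\Omega_s$, with error $e^{-\sqrt{2^sd}}$ at link $i$.

For large $s$, $\Omega_s$ is the whole chain. The errors sum to at most $Ce^{-\sqrt d}$, and the failure probabilities sum to at most $Ce^{-d^\gamma}$ after decreasing $\gamma$. Integrating the velocity error bounds the pose error. Bounded values of $d$ are again covered by increasing $C$.

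**Proof of (c).** The chain with $N$ links is an isolated subchain of the one with $N+1$. Apply (a) and Lemma 6 with $n=\lceil N/3\rceil$ and $\ell=\lfloor n^{1/(9\alpha)}\rfloor$. The two motions differ by at most $Ce^{-\sqrt{N/3}}$ on links $i\le N-n$, outside events whose probabilities are summable in $N$. The errors are also summable, so the Borel–Cantelli lemma gives uniform convergence for each link.

**Proof of (d).** Use (a) with $\ell=\lceil(C\log(2N/\delta))^{1/\gamma}\rceil$. For small $\epsilon$, the motion with additional torque $\epsilon\,\delta\tau_j$ has speeds at most $\ell+1$. Apply Theorem 2 with $\Omega=[1,N]$ and $U=\ell+1$. The configuration and rate of joint $i$ change by at most $CU(e_{i-1}+e_i)$, with $e_0=0$. Divide by $\epsilon$ and let $\epsilon\to0$. ∎

### E. Thermal Equilibrium: Proof of Theorem 4

Choose $\kappa$ with $\beta(2\kappa)\le1/2$. No constant in this proof depends on $T$. By (11), the density of $q$ is proportional to $\sqrt{\det\Lambda}\,e^{-\sum\phi_k}$.

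Fix a block $\mathcal B$. In (12), the variable $q_k$ occurs only in the transformation of $f_k$ to frame $k-1$. The principal part of $\Lambda$ for the joints outside $\mathcal B$ therefore does not depend on the configuration of $\mathcal B$. Let $\Sigma$ be the Schur complement of that part. Given all other joints, the density of the block is proportional to

$$\sqrt{\det\Sigma}\ \exp\Big(-\sum_{k\in\mathcal B}\phi_k\Big).$$

Always $\Sigma\preceq C$. If the block is $2\kappa$-good, we also have $\Sigma\succeq c$. To see this, keep only the terms of (12) for which both $k$ and $k+1$ are joints of $\mathcal B$, and call their sum $z^2$. If $b$ is the last joint, then $|f_k-f_b|_b\le Cz$ throughout the block. Since $S_k^\top f_k=0$, we get $|S_k^\top f_b|\le Cz$ for each joint of the block. Goodness gives $|f_b|_b\le Cz$, and hence the same bound for every $f_k$ in the block.

Each block is therefore $2\kappa$-good with conditional probability at least $c$, whatever the other joints are. Given $q$, the field $\dot x$ is Gaussian with covariance $P$, so the link speeds have uniform Gaussian tails. The Gibbs law is stationary. At any fixed time, except with probability $CNe^{-c\ell}$, all speeds are thus at most $\ell/2$ and every $\ell$ consecutive bodies contain a $2\kappa$-good block.

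While the speeds are at most $\ell$, (6) gives $|\ddot x_i|\le CN^3\ell^2$. Starting from a state of the kind just described, the speeds stay at most $\ell$ and those blocks stay good for a time $c/(N^3\ell)$.

A union bound over a time grid with this spacing shows that the motion on $[0,T]$ is $\ell$-regular with speeds at most $\ell$, except with probability $C(1+T)N^4\ell e^{-c\ell}$. Take $\ell=\lceil C\log(2N(1+T)/\delta)\rceil$ and apply Theorem 2 as in the proof of Theorem 3(d). ∎
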